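# Estimating Treatment Effects with Norm Constrained Two-layer Networks: the Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Without sparsity or similar structure, neural network estimators of the average treatment effect are known to be efficient only when the number $d$ of confounders is $O(\log n/\log\log n)$ (Chen et al., 2020), and no converse is known. We find the exact threshold when the propensity score and the outcome regressions are two-layer ReLU networks of any width with bounded $\ell_1$-path norm. The covariates may be independent, Gaussian with arbitrary correlations, or drawn from a linear factor model. First, we show that for $d\le n$ the minimax error is of order
$$n^{-1/2}\Big(1+\frac{(\log d)^{3/4}}{(\log n)^{1/4}}\Big),$$
and that double machine learning attains it. Second, we deduce that efficient estimation is possible if and only if $\log d=o((\log n)^{1/3})$. The upper bound rests on a weighted form of Peres' noise sensitivity theorem. The lower bound applies to every estimator, even when the covariate law is known.

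## 1 Introduction

To estimate a treatment effect from observational data, one usually learns how treatment and outcome depend on the confounders and inserts these nuisance estimates into a debiased score. The usual confidence intervals are justified when the nuisance estimates have squared error $o(n^{-1/2})$ (Chernozhukov et al., 2018).

Norm constrained two-layer networks sit at the edge of this requirement. Rademacher bounds give squared error $\sqrt{\log d/n}$, which just misses it. Finer bounds give $n^{-1/2-c/d}$, but this gain disappears once $d$ exceeds $\log n$. Chen et al. (2020) raised the question of how fast $d$ may grow in network-based causal inference without sparsity, and gave the sufficient condition $d\le c\log n/\log\log n$. To our knowledge, it has remained open whether any restriction of this kind is necessary.

### 1.1 Problem setting

We observe $n$ independent copies of $O=(X,A,Y)\in\mathbb R^d\times\{0,1\}\times[0,1]$ with law $P$, where $d\ge2$. Put
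$$\pi(x)=P(A=1\mid X=x),\quad \mu_a(x)=\mathbb E[Y\mid A=a,X=x],\quad \tau(P)=\mathbb E[\mu_1(X)-\mu_0(X)].$$
Under unconfoundedness, $\tau$ is the average treatment effect.

Let $\sigma(t)=\max(t,0)$ and $\sigma_\theta(x)=\sigma(\theta_0+\sum_{j=1}^d\theta_jx_j)$. The path-norm ball $\mathcal B_R$ is the pointwise closure of
$$\Big\{\sum_{j=1}^m a_j\sigma_{\theta^{(j)}}:\ m\in\mathbb N,\ \sum_{j=1}^m|a_j|\,\|\theta^{(j)}\|_1\le R\Big\}.$$
The doubly robust score (Robins et al., 1994) is
$$\psi(O;\pi,\mu)=\mu_1(X)-\mu_0(X)+\frac{A(Y-\mu_1(X))}{\pi(X)}-\frac{(1-A)(Y-\mu_0(X))}{1-\pi(X)}.$$
The variance of $\varphi_P=\psi(\cdot;\pi,\mu)-\tau(P)$ is the efficiency bound of Hahn (1998).

Let $P_n$ denote the sample mean. An estimator $T_n$ is *root-$n$ consistent* on a model if $T_n-\tau(P)=O_P(n^{-1/2})$. It is *efficient* if $T_n-\tau(P)-P_n\varphi_P=o_P(n^{-1/2})$. Both properties are required uniformly over the model.

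### 1.2 Contributions and technical challenges

- **Upper bound.** We show that least squares over $\mathcal B_R$ has squared error $O(n^{-1/2}(\log d)^{3/4}(\log n)^{-1/4})$ for $\log n\le d\le n$. Covering the neurons cannot give this, because any useful cover is exponentially large. We instead project out functions of at most $k\asymp\log n/\log d$ latent variables. This shrinks the bound on every *increment* of the neuron map by a factor $k^{-1/4}$.
- **Lower bound.** We construct confounding of exactly this size that no test can detect. The difficulty is to keep all three nuisance functions inside the network class, which forces a quadratic term into the likelihood. We control it with subnetworks that are almost four-wise uncorrelated.
- **Arbitrary covariates.** For every covariate law on $[-1,1]^d$, we prove efficiency when $d=o(\log^2n/(\log\log n)^3)$. We do not claim that this last condition is sharp.

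### 1.3 Organization and notations

Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 states the results, and Section 5 reduces them to statements proved in the appendices.

We write $|v|$ for the Euclidean norm and $\|f\|_n^2=P_nf^2$. Constants $c,C$ may change between lines and never depend on $n$ or $d$. Throughout, $n$ is sufficiently large, and $o(1)$ is uniform in $d$. Set
$$\bar d=\max(d,\log n),\qquad \kappa=\frac{(\log\bar d)^{3/4}}{(\log n)^{1/4}},\qquad \kappa'=\frac{\sqrt d\,(\log\log n)^{3/2}}{\log n}.$$

## 2 Related Works and Preliminaries

**Networks in semiparametric inference.** Chen and White (1999) and Farrell et al. (2021) treat fixed $d$. Du et al. (2021), Zhang and Bradic (2024) and Fan et al. (2025) handle large $d$ through low-dimensional or sparse structure in the nuisance functions.

The closest work is Chen et al. (2020, Assumption 4). They fit networks with bounded $\ell_1$ weights in both layers, and for a $C^2$ activation such networks lie in some $\mathcal B_R$ on the cube. They describe the true nuisance functions by a Fourier moment, so their hypotheses and ours are not identical.

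**Complexity of the path-norm ball.** We use the description of $\mathcal B_1$ as the closed convex hull of $\{\pm\sigma_\theta:\|\theta\|_1\le1\}$, as in Bach (2017) and Liu et al. (2024). The latter prove the entropy bound $Cd\,\epsilon^{-2d/(d+2)}$. Their risk bound is a power of $d$ times $n^{-(d+2)/(2d+2)}$, which is $o(n^{-1/2})$ only for $d=O(\log n/\log\log n)$. The sharp exponent for fixed $d$ (Siegel and Xu, 2024) comes with unspecified constants.

Splitting a convex hull into a finite-dimensional part and a remainder is a known device (Bousquet et al., 2002). Our bound on the remainder adapts the argument of Peres (2004), which Blais et al. (2010) extended to product measures.

**Lower bounds.** Mixture lower bounds for treatment effects go back to Robins et al. (2009). Bradic et al. (2019) study approximately sparse linear models. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) prove optimality of debiasing in structure-agnostic models. Their alternatives need not be networks, so they do not rule out estimators that exploit the network structure.

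Our construction uses three known ingredients: nearly orthogonal ridge functions (Klusowski and Barron, 2017), moment matching along a hidden direction (Diakonikolas et al., 2017), and the set systems of Nisan and Wigderson (1994).

## 3 Double machine learning under the $\ell_1$ path norm constraint

Fix a link $\Lambda:\mathbb R\to[0,1]$, a radius $R>0$ and $\eta\in(0,1/2)$. Split the sample into two halves, and on each half compute
$$\hat f\in\arg\min_{f\in\mathcal B_R}\sum_i\big(A_i-\Lambda(f(X_i))\big)^2,\qquad \hat f_a\in\arg\min_{f\in\mathcal B_R}\sum_{i:A_i=a}\big(Y_i-\Lambda(f(X_i))\big)^2 .$$
By compactness and Carathéodory's theorem, the minima are attained by networks of width at most $n+1$. We take measurable minimizers.

Let $\hat\mu_a=\Lambda\circ\hat f_a$, and let $\hat\pi$ be $\Lambda\circ\hat f$ clipped to $[\eta,1-\eta]$. The estimator $\hat\tau$ is the average of $\psi(O_i;\hat\pi,\hat\mu)$ over all $i$, where each $O_i$ is scored with the fits from the other half. It does not use the law of $X$.

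The analysis depends on one complexity measure. Identify a function with its vector of values at $X_1,\dots,X_n$.

**Definition (residual Gaussian complexity).** With $g\sim N(0,I_n)$, let
$$\mathcal W_N=\min_{\mathcal V}\ \mathbb E_g\sup_{\|\theta\|_1\le1}\frac1n\big|\langle g,(I-\Pi_{\mathcal V})\sigma_\theta\rangle\big|.$$
The minimum is over subspaces $\mathcal V\subset\mathbb R^n$ of dimension at most $N$, and $\Pi_{\mathcal V}$ is the orthogonal projection.

Suppose $\sigma_\theta-r_\theta$ lies in one such subspace for all $\theta$. Since $\Pi_{\mathcal V}g$ is centered and independent of $(I-\Pi_{\mathcal V})g$, Jensen's inequality gives
$$\mathcal W_N\le\mathbb E_g\sup_{\|\theta\|_1\le1}\tfrac1n|\langle g,r_\theta\rangle|.\tag{1}$$

## 4 Main Results

### 4.1 Assumptions

Fix $K\ge1$.

**Assumption 1 (covariates).** We have $P_X\le KQ$, where $Q$ is the law of $\bar x+MZ$. Here $Z$ has $D\le d^2$ independent centered coordinates with $\mathbb EZ_j^4\le1$. Also $\|\bar x\|_\infty\le K$, and each row of $M$ has Euclidean norm at most $K$.

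With $K=2$, this covers every product law on $[-1,1]^d$. It also covers every Gaussian law with means and variances bounded by one, whatever the correlations.

**Assumption 2 (nuisance functions).** We have $\pi,\mu_0,\mu_1\in\Lambda\circ\mathcal B_R$, and $\eta\le\pi(X)\le1-\eta$ almost surely. The link is 1-Lipschitz and is $C^3$ near $0$, with $\Lambda(0)=1/2$, $\Lambda'(0)>0$ and $\Lambda''(0)=0$.

The logistic and probit links qualify, as does $t\mapsto t+1/2$ clipped to $[0,1]$.

We consider three models, all satisfying Assumption 2:

- In $\mathcal P$, the covariates satisfy Assumption 1.
- In $\mathcal P_\square$, they have any law on $[-1,1]^d$.
- In $\mathcal P_\nu$, they have law $\nu^{\otimes d}$, for a fixed nondegenerate sub-Gaussian law $\nu$.

We have $\mathcal P_\nu\subset\mathcal P$ when $K$ is large enough in terms of $\nu$. If $\nu$ is uniform on $[-1,1]$, this holds for every $K\ge1$.

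### 4.2 Noise sensitivity and residual complexity

Let $U$ be uniform on $(0,1)^D$. Realize each $Z_j$ of Assumption 1 as a nondecreasing function of $U_j$, and write $\ell_v=v_0+\sum_jv_jZ_j$. The next two results are proved in Appendix A.

**Lemma 1 (increments).** For each integer $k\ge1$, there is an orthonormal system of at most $(2D^2k)^k$ functions of $U$, with values $\pm1$, such that the projection $\Pi$ onto its span satisfies
$$\big\|(I-\Pi)\big(\sigma(\ell_u)-\sigma(\ell_{u'})\big)\big\|_2\le11\,k^{-1/4}|u-u'|\qquad\text{for all }u,u'\in\mathbb R^{D+1}.$$

**Proposition 2 (residual complexity).** Let $N=n^{1/4}$.

(a) Under Assumption 1, if $d\le3n$, then $\mathbb E\mathcal W_N\le C\kappa/\sqrt n$.

(b) If $X\in[-1,1]^d$ and $d\le\log^3n$, then $\mathcal W_N\le C\kappa'/\sqrt n$.

### 4.3 Convergence rates and the dimension threshold

**Theorem 3 (upper bound).** For $d\le n$,
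$$\sup_{P\in\mathcal P}\mathbb E\big|\hat\tau-\tau(P)-P_n\varphi_P\big|\le C\kappa/\sqrt n .$$
For $d\le\log^2n$, the same bound holds over $\mathcal P_\square$ with $\kappa'$ in place of $\kappa$.

Let $P_0\in\mathcal P_\nu$ be the law under which $X,A,Y$ are independent and $A,Y$ are fair coins. Then $\tau(P_0)=0$.

**Theorem 4 (lower bound).** Let $(\log n)^{40}\le d\le n$. There is a finitely supported prior on $\mathcal P_\nu$ such that
$$\mathrm{TV}\big(\mathbb E_{P\sim\text{prior}}P^{\otimes n},\,P_0^{\otimes n}\big)=o(1),$$
while every $P$ in its support has $\tau(P)\le-c\kappa/\sqrt n$. Under these laws $Y$ is binary, and $\pi,\mu_0,\mu_1$ are uniformly $1/2+o(1)$.

**Corollary 5 (sharp threshold).** The following hold both on $\mathcal P$ and on $\mathcal P_\nu$.

(a) For $d\le n$, we have $\inf_{T_n}\sup_P\mathbb E|T_n-\tau(P)|\asymp(1+\kappa)/\sqrt n$.

(b) For any sequence $d=d_n$, a root-$n$ consistent estimator exists if and only if $\log d=O((\log n)^{1/3})$.

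(c) For any sequence $d=d_n$, an efficient estimator exists if and only if $\log d=o((\log n)^{1/3})$.

The estimator $\hat\tau$ achieves all the positive statements.

**Remark.**
*i)* The admissible dimension exceeds every power of $\log n$, but stays below every power of $n$.

*ii)* When $\log d\asymp(\log n)^{1/3}$, the rate $n^{-1/2}$ is attainable but efficiency is not.

*iii)* The lower bound covers binary, uniform and Gaussian covariates, whose law is known to the estimator. Unlabeled data and higher-order bias corrections therefore cannot move the threshold.

## 5 Proof framework

**1) Error decomposition.** This step is standard (Chernozhukov et al., 2018). Condition on one half of the sample. Let $\mathcal E$ be the sum of the squared $L^2(P_X)$ errors of the three fits computed from it, and let $G=\psi(\cdot;\hat\pi,\hat\mu)-\psi(\cdot;\pi,\mu)$. Then
$$PG=P\Big[(\hat\pi-\pi)\Big(\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big)\Big].$$
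Hence $|PG|\le C\mathcal E$. Also $PG^2\le C\mathcal E$, since $\psi$ is Lipschitz in the nuisance values. Averaging $G$ over the other half, and then exchanging the halves, gives
$$\mathbb E|\hat\tau-\tau-P_n\varphi_P|\le C\big(\mathbb E\mathcal E+\sqrt{\mathbb E\mathcal E/n}\big)\le C(\mathbb E\mathcal E+1/n),\tag{2}$$
where $\mathbb E\mathcal E$ is the larger of the two values.

**2) Nuisance error.** The following is proved in Appendix B.

**Proposition 6.** Let $(X_i,I_i,Y_i)_{i\le n}$ be i.i.d., with $I\in\{0,1\}$, $Y\in[0,1]$ and $d\le3n$. Let $X$ satisfy Assumption 1 or lie in $[-1,1]^d$. Suppose $\mathbb E[Y\mid X,I=1]=\Lambda(f^*(X))$ with $f^*\in\mathcal B_R$. If $\hat f$ minimizes $P_n[I(Y-\Lambda\circ f)^2]$ over $\mathcal B_R$, then for $N\ge1$,
$$\mathbb E\,P\big[I(\Lambda\circ\hat f-\Lambda\circ f^*)^2\big]\le C\Big(\mathbb E\mathcal W_N+\frac{N\log n}{n}\Big).$$

Apply this on each half, first with $I=1$ and response $A$, then with $I=1\{A=a\}$ and response $Y$. Removing $I$ costs a factor $1/\eta$, and clipping does not increase the error. By Proposition 2, $\mathbb E\mathcal E\le C\kappa/\sqrt n$ on $\mathcal P$, and $\mathbb E\mathcal E\le C\kappa'/\sqrt n$ on $\mathcal P_\square$. With (2), this proves Theorem 3.

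**3) Undetectable confounding.** For Theorem 4, the same random network $f$ shifts both treatment and outcome. This creates a spurious association of size $\mathbb Ef^2$, which we cancel with a true effect of the opposite sign. Appendix C shows that $f$ can remain undetectable while $\mathbb Ef^2\asymp\kappa/\sqrt n$.

**4) Proof of Corollary 5.** The positive statements follow from Theorem 3, since $\varphi_P$ is bounded.

Comparing $P_0$ with the law that changes only $\mu_1$, to $\Lambda(c/\sqrt n)$, gives the lower bound $c/\sqrt n$ by Le Cam's two-point method. This settles (a) for $d<(\log n)^{40}$, where $\kappa=o(1)$.

For larger $d$, Theorem 4 shows that every estimator errs by at least $c\kappa/(2\sqrt n)$, with probability at least $1/2-o(1)$, under some law in $\mathcal P_\nu$. If $d>n$, we apply the theorem to the first $n$ covariates. This proves (a) and (b).

For (c), suppose that $\log d\ge c(\log n)^{1/3}$ along a subsequence and that $T_n$ is efficient. Along this subsequence, the laws in the prior have $\tau(P)\le-c'/\sqrt n$ for some $c'>0$. Under these laws and under $P_0$, the function $\varphi_P$ is bounded with variance $1+o(1)$. By Berry–Esseen, $\sqrt n(T_n-\tau(P))$ converges to $N(0,1)$ uniformly over them.

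The event $\{T_n\le-c'/\sqrt n\}$ therefore has probability at least $1/2-o(1)$ under the mixture. Under $P_0$, its probability tends to a limit below $1/2$. This contradicts the total variation bound. ∎

## 6 Conclusion and discussion

For norm constrained two-layer networks and covariates satisfying Assumption 1, efficient estimation of the average treatment effect is possible exactly when $\log d=o((\log n)^{1/3})$. Double machine learning is rate optimal on both sides of this threshold.

The results are asymptotic and statistical. We have not optimized constants, and we do not claim a polynomial-time algorithm. For completely arbitrary covariate laws on the cube, the threshold remains open. Our results place it between $\log^2n/(\log\log n)^3$ and $\exp((\log n)^{1/3})$.

## Appendix A. Estimation of the residual complexity

### A.1 Proof of Lemma 1

Let $e_0=1,e_1,\dots$ be the Walsh functions on $(0,1)$. The products $e_\alpha(U)=\prod_je_{\alpha_j}(U_j)$ form an orthonormal basis. The *degree* of $\alpha$ is its number of nonzero entries.

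Fix a power of two $q\in[Dk,2Dk)$. The functions $e_0,\dots,e_{q-1}$ span the functions that are constant on $q$ equal bins. Our system consists of the $e_\alpha$ of degree at most $k$ with all $\alpha_j<q$. It has at most $(Dq)^k$ elements.

We have
$$\sigma(\ell_u)-\sigma(\ell_{u'})=\int_0^1\ell_{u-u'}\,1\{\ell_{u'+t(u-u')}>0\}\,dt .$$
So it suffices to prove $\|F-\Pi F\|_2^2\le109|v|^2/\sqrt k$ for $F=\ell_vh$, where $h=1\{\ell_u>0\}$ and $u,v$ are arbitrary.

Let $F^{>k}$ be the part of $F$ of degree above $k$, and let $E_q$ be conditional expectation given the bins of $U$. Then
$$\|F-\Pi F\|_2^2\le\|F^{>k}\|_2^2+\|F-E_qF\|_2^2 .$$
We will use $\|\ell_v\|_2\le|v|$ and $\|\ell_v\|_4\le|v_0|+3^{1/4}|(v_1,\dots,v_D)|\le2|v|$.

**Step 1: high degrees.** Obtain $\tilde U$ from $U$ by resampling each coordinate independently with probability $1/k$. Then
$$\mathbb E(F(U)-F(\tilde U))^2=2\sum_\alpha\big(1-(1-1/k)^{\deg\alpha}\big)\langle F,e_\alpha\rangle^2\ge\|F^{>k}\|_2^2.$$
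The left side is at most
$$2\mathbb E(\ell_v(U)-\ell_v(\tilde U))^2+2J\le\frac{4|v|^2}k+2J,\qquad J:=\mathbb E\big[\ell_v(U)^2|h(U)-h(\tilde U)|\big].$$

To bound $J$, take an independent copy $U'$ of $U$, and assign the coordinates independently and uniformly to $k$ buckets. For $z\in\{\pm1\}^k$, let $U^z$ agree with $U$ on the buckets where $z_i=1$, and with $U'$ elsewhere. Write $z^i$ for $z$ with its $i$th sign flipped. For fixed $z$ and $i$, the pair $(U^z,U^{z^i})$ has the law of $(U,\tilde U)$.

Condition on $U$, $U'$ and the buckets. Then $l(z):=\ell_v(U^z)=\beta_0+\sum_i\beta_iz_i$ is affine, and $H(z):=h(U^z)$ is a threshold of an affine function. Hence there are signs $s_i$ with
$$|H(z)-H(z^i)|=s_iz_i\big(H(z)-H(z^i)\big).$$
For uniform $z$, the change of variables $z\mapsto z^i$ gives
$$\begin{aligned}\sum_i\mathbb E_z\big[l(z)^2|H(z)-H(z^i)|\big]&=\sum_is_i\,\mathbb E_z\big[z_iH(z)\big(l(z)^2+l(z^i)^2\big)\big]\\&=\mathbb E_z\Big[H\Big(2l^2\sum_is_iz_i-4l\sum_is_i\beta_i+4\sum_is_iz_i\beta_i^2\Big)\Big]\\&\le10\sqrt k\,(\mathbb E_zl^4)^{1/2}.\end{aligned}$$
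The last line uses Cauchy–Schwarz and $\sum_i\beta_i^2\le\mathbb E_zl^2$. Taking expectations yields $kJ\le10\sqrt k\,\|\ell_v\|_4^2\le40\sqrt k|v|^2$. Thus $\|F^{>k}\|_2^2\le84|v|^2/\sqrt k$.

**Step 2: binning.** Clipping $Z_j$ at $\pm t$ changes it by at most $1/t$ in $L^2$. The clipped variable is monotone in $U_j$, so it is within $2t/\sqrt q$ of its bin averages in $L^2$. Taking $t=q^{1/4}$ and using independence gives
$$\|\ell_v-E_q\ell_v\|_2\le3q^{-1/4}|v|.$$

The function $h$ is monotone in each coordinate. With the other coordinates fixed, it is therefore nonconstant on at most one bin. Resampling the coordinates within their bins, one at a time, gives $\mathbb E|h-E_qh|^4\le\mathbb E|h-E_qh|\le D/q$.

Since $E_q\ell_v\cdot E_qh$ depends only on the bins,
$$\|F-E_qF\|_2\le\|\ell_v-E_q\ell_v\|_2+\|\ell_v\|_4\|h-E_qh\|_4\le5(D/q)^{1/4}|v|\le5k^{-1/4}|v|.$$
Adding the two squared bounds proves the lemma. ∎

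### A.2 Proof of Proposition 2

Put $B_n^2=\max(1,\max_jP_nX_j^2)$, where $X_j$ here denotes the $j$th coordinate. Under either covariate assumption, $\mathbb EX_j^4\le C$. So for $d\le3n$,
$$\mathbb EB_n^2\le C+\Big(\sum_j\operatorname{Var}(P_nX_j^2)\Big)^{1/2}\le C.\tag{3}$$

**Part (a), when $\bar d>n^{1/24}$.** Take $\mathcal V=\{0\}$. Sudakov–Fernique removes $\sigma$, and the maximal inequality gives $\mathcal W_N\le CB_n\sqrt{\log d/n}$. In this range $\sqrt{\log d}\le C\kappa$, so (3) finishes the proof.

**Part (a), when $\bar d\le n^{1/24}$.** Apply Lemma 1 with $k=\lfloor\log n/(24\log\bar d)\rfloor$. The system has at most $\bar d^{\,6k}\le N$ elements.

We may write $X=\bar x+MZ(U)$, where $U$ now has a density bounded by $K$ on $(0,1)^D$. Then $\sigma_\theta(X)=\sigma(\ell_{\Gamma\theta})$, for a matrix $\Gamma$ whose columns have norm at most $\sqrt2K$.

Let $r_\theta=(I-\Pi)\sigma(\ell_{\Gamma\theta})$. Lemma 1 and the pointwise bound $|\Pi F|\le\sqrt N\|F\|_2$ give
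$$P(r_\theta-r_{\theta'})^2\le Ck^{-1/2}|\Gamma(\theta-\theta')|^2,\qquad |r_\theta-r_{\theta'}|\le\bar F\,|\Gamma(\theta-\theta')|.$$
Here $\bar F=|(1,Z)|+\sqrt N$, and $P\bar F^4\le C(D^2+N^2)\le C\sqrt n$.

Let $\Theta\ni0$ be a $1/n$-net of the unit $\ell_1$ ball, in the $\ell_1$ norm, with at most $(3n)^{d+1}$ points. With $0/0=0$, set
$$\rho=\max_{\theta,\theta'\in\Theta}\frac{\|r_\theta-r_{\theta'}\|_n}{|\Gamma(\theta-\theta')|}.$$
By symmetrization and the maximal inequality,
$$\mathbb E\rho^2\le Ck^{-1/2}+C\sqrt{P\bar F^4\log|\Theta|/n}\le Ck^{-1/2}+Cn^{-1/5}\le Ck^{-1/2}.$$
Let $g'$ be a standard Gaussian vector in $\mathbb R^{D+1}$. Since $r_0=0$, Sudakov–Fernique gives
$$\mathbb E_g\max_{\theta\in\Theta}\tfrac1n|\langle g,r_\theta\rangle|\le\frac{2\rho}{\sqrt n}\,\mathbb E\|\Gamma^\top g'\|_\infty\le C\rho\sqrt{\log d/n}.$$
Passing from $\Theta$ to the whole ball costs at most $CP\bar F/n\le Cn^{-7/8}$ in expectation. By (1), $\mathbb E\mathcal W_N\le Ck^{-1/4}\sqrt{\log d/n}\le C\kappa/\sqrt n$.

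**Part (b).** Let $k=\lfloor\log n/(4\log(d+1))\rfloor$. Polynomials of degree at most $k$ in $x$ form a space of dimension at most $(d+1)^k\le N$.

Jackson's theorem gives a polynomial $p$ of degree at most $k$ with $|\sigma-p|\le C/k$ on $[-1,1]$. Markov's inequality gives $|p'|\le Ck^2$ there. The functions $r_\theta(x)=(\sigma-p)(\theta_0+\sum_j\theta_jx_j)$ are thus bounded by $C/k$, and are $Ck^2$-Lipschitz in $\theta$ for the $\ell_1$ norm. By (1) and Dudley's bound,
$$\mathcal W_N\le\frac C{\sqrt n}\int_0^{C/k}\sqrt{d\log(2+Ck^2/\epsilon)}\,d\epsilon\le\frac{C\sqrt{d\log(ek)}}{k\sqrt n}\le\frac{C\kappa'}{\sqrt n}.\qquad∎$$

## Appendix B. Proof of Proposition 6

**Step 1: reduction to an offset process.** We use the method of Liang et al. (2015). Let $h_f=I(\Lambda\circ f-\Lambda\circ f^*)$ and $\xi=I(Y-\Lambda(f^*(X)))$. Both lie in $[-1,1]$.

Optimality of $\hat f$ gives $P_n\hat h^2\le2P_n\xi\hat h$ for $\hat h=h_{\hat f}$. Hence
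$$P\hat h^2\le\sup_h\big(Ph^2-3P_nh^2\big)+3\sup_hP_n(4\xi h-h^2).$$

Let $\varepsilon_i$ be independent random signs, and write $Ph^2-3P_nh^2=2(P-P_n)h^2-(P+P_n)h^2$. By symmetrization and contraction, the first supremum has expectation at most
$$2\mathbb E\sup_hP_n(2\varepsilon h^2-h^2)\le2\mathbb E\sup_hP_n(4\varepsilon h-h^2).$$

Given $(X_i,I_i)_{i\le n}$, the $\xi_i$ are independent and centered. In convex order, $4\xi_i$ is dominated by $4\varepsilon_i$, which is dominated by $6g_i$. Therefore
$$\mathbb EP\hat h^2\le5\,\mathbb E\sup_hP_n(6gh-h^2).\tag{4}$$

**Step 2: splitting the convex hull.** Condition on the data, and let $\mathcal V$ attain $\mathcal W_N$. Every $f\in\mathcal B_R$ has $\|\Pi_{\mathcal V}f\|_n\le RB_n$. Cover this ball of $\mathcal V$ by a $1/n$-net.

Partition $\mathcal B_R$ into cells according to the net point $p$ nearest to $\Pi_{\mathcal V}f$ and the value $\delta=\lceil n\|h_f\|_n\rceil/n$. The number of cells is $L\le(n+1)(1+2nRB_n)^N$.

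Within a cell, replacing $f$ by $p+(I-\Pi_{\mathcal V})f$ changes $h_f$ by at most $1/n$ in $\|\cdot\|_n$. Since $\Lambda$ is 1-Lipschitz, Sudakov–Fernique gives
$$\mathbb E_g\sup_{\text{cell}}P_n(gh_f)\le\frac1n+\mathbb E_g\sup_{f\in\mathcal B_R}\frac1n\langle g,(I-\Pi_{\mathcal V})f\rangle=\frac1n+R\,\mathcal W_N .$$
The equality holds because a linear functional has the same supremum over a set and over its closed convex hull.

By Gaussian concentration, the supremum over the cell is at most $1/n+R\mathcal W_N+\delta\zeta/\sqrt n$, where $\zeta\ge0$ and $\Pr(\zeta>t)\le e^{-t^2/2}$. On the cell we have $\|h_f\|_n^2\ge\delta^2-2/n$, and always $6\delta\zeta/\sqrt n-\delta^2\le9\zeta^2/n$.

A union bound gives $\mathbb E\max_{\text{cells}}\zeta^2\le2\log L+2$. Thus
$$\mathbb E_g\sup_hP_n(6gh-h^2)\le6R\,\mathcal W_N+\frac{26+18\log L}{n}.$$
By (3), $\mathbb E\log L\le CN\log n$. Substituting into (4) completes the proof. ∎

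## Appendix C. Proof of Theorem 4

Let $Z_1,\dots,Z_d$ be the standardized covariates. Standardization changes path norms by at most a factor depending on $\nu$.

Let $b$ be the largest power of two with $b^{20}\le d$. Set
$$s=b^4,\qquad t=b^8,\qquad k=\Big\lceil\frac{4\log n}{\log b}\Big\rceil,\qquad\lambda=C_*\sqrt k,$$
where the absolute constant $C_*$ is chosen in Lemma 7. Then $\frac12\log^2n\le b\le n^{1/20}$ and $b^k\ge n^4$. For large $n$, we also have $k\le\log n$ and $\lambda\le b$.

### C.1 A ridge profile with vanishing moments

Let $\xi=\lambda s^{-1/2}\sum_{i\le s-3k}Z_i$.

**Lemma 7.** There is a smooth $\Psi:\mathbb R\to\mathbb R$ with $\Psi'(0)\ge1/2$ such that, for all real $u$,
$$|\Psi^{(j)}(u)|\le C(1+|u|)^{-3}\quad(j=0,1,2),\qquad|\mathbb E\Psi(\xi+u)|\le C(2|u|)^k/k!\,.$$

*Proof.* Let $\Phi(\omega)=\mathbb Ee^{i\omega\xi}$. Near $0\in\mathbb C$, we have $\log\mathbb Ee^{izZ_1}=-z^2/2+O(|z|^3)$. Since $\lambda^3/\sqrt s+k\lambda^2/s=o(1)$,
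$$\Phi(\omega)=\exp\big(-\lambda^2\omega^2/2+o(1)\big)\quad\text{uniformly for complex }|\omega|\le2.\tag{5}$$

Fix a smooth real function $w_0$, supported in $[1,2]$, with $\int\omega w_0(\omega)\,d\omega=1$. Fix a smooth probability density $\chi$ supported in $[-1/4,1/4]$. Let $L_0,\dots,L_{k-1}$ be the Lagrange polynomials for the nodes $x_l=l/(4k)$. Define
$$c_l(y)=\int w_0(\omega)\Phi(\omega)L_l(\omega-y)\,d\omega,\qquad w_1(\omega)=\frac1{\Phi(\omega)}\sum_l(\chi c_l)(\omega-x_l),$$
with $w_1=0$ outside $[-1/2,1/2]$.

Every polynomial $p$ of degree below $k$ satisfies $p(\omega)=\sum_lp(x_l+y)L_l(\omega-y)$ for all $y$. Integrating this against $\chi(y)w_0(\omega)\Phi(\omega)$ gives
$$\int(w_0-w_1)\,\Phi\,p=0.\tag{6}$$

For complex $|z|\le3$,
$$\sum_l|L_l(z)|\le\sum_l\frac{(16k)^{k-1}}{l!\,(k-1-l)!}\le(32e)^k .$$
By (5), $\sum_l|c_l(y)|\le C^ke^{-\lambda^2/2}$ for complex $|y|\le1$. Also $|1/\Phi(\omega)|\le2e^{9\lambda^2/32}$ for complex $|\omega|\le3/4$.

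Cauchy's estimates now give $\|w_1\|_{C^3}\le C^ke^{-\lambda^2/5}$, where $C$ is absolute and does not depend on $C_*$. Choose $C_*$ so that this bound is at most $1/2$. Put
$$\Psi(u)=\operatorname{Im}\int(w_0-w_1)(\omega)\,e^{i\omega u}\,d\omega .$$
Then $\Psi'(0)\ge1/2$, and three integrations by parts give the decay bounds.

Finally, $\mathbb E\Psi(\xi+u)=\operatorname{Im}\int(w_0-w_1)\Phi\,e^{i\omega u}\,d\omega$. By (6), we may subtract from $e^{i\omega u}$ its Taylor polynomial of degree $k-1$. The remainder is at most $(2|u|)^k/k!$ on the support. ∎

### C.2 Almost uncorrelated subnetworks

Take $b$ disjoint blocks of coordinates, each made of two disjoint pools.

- The first pool is identified with $\mathbb F_s^2$. An *$S$-set* is the graph of a polynomial of degree at most $k$ over $\mathbb F_s$. Each block has $s^{k+1}\ge n^{16}$ such sets, all of size $s$. Distinct $S$-sets share at most $k$ points.
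- The second pool consists of $t$ cells of size $b^9$. A *$T$-set* contains one point from each cell.

This uses $b(b^8+b^{17})\le d$ coordinates. For $S$ and $T$ in the same block, put $U_S=s^{-1/2}\sum_{i\in S}Z_i$ and $V_T=t^{-1/2}\sum_{i\in T}Z_i$. Define the *atom*
$$\phi_{S,T}=b\big\{\Psi(\lambda U_S+V_T/b)-\bar\Psi(\lambda U_S)\big\},\qquad\bar\Psi(u)=\mathbb E\Psi(u+V_T/b).$$
All atoms have the same law. Write $\varrho=\mathbb E\phi_{S,T}^2$.

**Lemma 8.**

(i) Each atom $\phi$ lies in $\mathcal B_{C\sqrt t}$ and satisfies $\|\phi\|_\infty\le Cb$ and $\mathbb E\phi^4\le C$. Moreover $\varrho\asymp1/\lambda$.

(ii) $\mathbb E\phi_{S,T}\phi_{S,T'}\le\varrho\,|T\cap T'|/t$.

(iii) If some $S$-set occurs exactly once in a product of two or four atoms, then the product has expectation at most $n^{-3}$ in absolute value.

*Proof.* (i) We have $\Psi(z)=\int\Psi''(u)\sigma(z-u)\,du$ and $\int|\Psi''(u)|(1+|u|)\,du\le C$. The same holds for $\bar\Psi$. The inner weights have $\ell_1$ norm at most $\lambda\sqrt s+\sqrt t/b\le2b^3$. So the path norm of $\phi$ is at most $Cb^4=C\sqrt t$.

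The next two bounds follow from $|\Psi|\le C$ and $|\phi|\le C(|V_T|+1)$.

By Taylor's theorem, $\phi=\Psi'(\lambda U_S)V_T+O((V_T^2+1)/b)$. Hence $\sqrt\varrho=\|\Psi'(\lambda U_S)\|_2+O(1/b)$. By Berry–Esseen, $\lambda U_S$ falls in any unit interval with probability at most $C/\lambda$. It falls in a fixed neighborhood of $0$, on which $\Psi'\ge1/4$, with probability at least $c/\lambda$. With the decay of $\Psi'$, this gives $\varrho\asymp1/\lambda$.

(ii) We use the argument of Dembo et al. (2001). By conditional independence and symmetry, the left side equals $\mathbb E\big(\mathbb E[\phi_{S,T}\mid Z_S,Z_{T\cap T'}]^2\big)$.

Given $Z_S$, the atom is a centered symmetric function of $t$ i.i.d. variables. Consider its Hoeffding decomposition. Conditioning on $r$ of the variables keeps a fraction $\binom rj/\binom tj\le r/t$ of the variance at each order $j\ge1$.

(iii) Let $\phi_{S,T}$ be the atom whose $S$-set occurs once. Some $s-3k$ coordinates of $S$ appear in no other factor. Integrate over these coordinates first.

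By Lemma 7, this replaces $\phi_{S,T}$ by a variable of $L^4$ norm at most $Cb\,2^k\|\zeta\|_{4k}^k/k!$. Here $\zeta$ is $V_T/b$ plus $\lambda s^{-1/2}$ times the sum of the remaining $3k$ coordinates of $S$.

The sub-Gaussian norm of $\zeta$ is at most $C(1/b+\lambda\sqrt{k/s})\le C/b$, so $\|\zeta\|_{4k}\le C\sqrt k/b$. By Hölder's inequality and (i), the expectation is at most
$$Cb\,(C/b)^k\le Cb\cdot b^{-7k/8}\le n^{-3}$$
in absolute value. ∎

### C.3 The prior

Let $\alpha\in(0,1/2]$ be a small constant, and set
$$m=b\Big\lceil\frac1{bt}\sqrt{\frac{n\varrho}{\log b}}\Big\rceil,\qquad\delta=\frac{\alpha}{m\sqrt t},\qquad\Delta=m\delta^2\varrho .$$
Since $bt\le n^{9/20}$, the number inside the ceiling tends to infinity. Hence $b\le m\le\sqrt n$ and $m\delta\le1$. Moreover,
$$\Delta\asymp\sqrt{\frac{\varrho\log b}n}\asymp\frac\kappa{\sqrt n},\qquad\frac{2n\delta^2\varrho}t\le\log b,\qquad n\delta^4m^2\le\frac{\log b}\varrho\le C\log n.\tag{7}$$

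Create $m$ slots, $m/b$ in each block. Give each slot a list of $n$ $S$-sets from its block, with all lists disjoint. Independently for each slot $j$, draw $S_j$ uniformly from its list and an independent uniform $T$-set $T_j$ from its block. Put
$$\phi_j=\phi_{S_j,T_j},\qquad f=\delta\sum_{j=1}^m\phi_j .$$
By Lemma 8(i), $f\in\mathcal B_{C\alpha}$ and $\|f\|_\infty+\Delta\le Cb^{-3}$.

Let $\gamma=\Lambda'(0)$. Define $P_f$ by taking $X\sim\nu^{\otimes d}$, $Y$ binary, and
$$\pi=\Lambda\Big(\frac f{2\gamma}\Big),\qquad\mu_1=\Lambda\Big(\frac{f-\Delta}{2\gamma}\Big),\qquad\mu_0=\Lambda\Big(\frac{f+\Delta}{2\gamma}\Big).$$
For small $\alpha$ and large $n$, we have $P_f\in\mathcal P_\nu$. All three functions are uniformly $1/2+o(1)$, and $\tau(P_f)=-(1+o(1))\Delta$ by the mean value theorem. By (7), only the total variation bound remains.

### C.4 Indistinguishability

**Step 1: removing the link.** Let $\bar A=2A-1$ and $\bar Y=2Y-1$. Let $\tilde P_f$ have the following density with respect to $P_0$:
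$$L_f=(1+\bar Af)\big(1+\bar Y(f-\bar A\Delta)\big)=1+\bar Af+(1-\Delta)\bar Yf+\bar A\bar Y(f^2-\Delta).$$

We have $\Lambda(z/(2\gamma))=(1+z)/2+O(|z|^3)$. So the conditional probabilities of $(A,Y)$ under $P_f$ and $\tilde P_f$ differ by at most $C(|f|+\Delta)^3$, and all are close to $1/4$.

Lemma 8 and (7) give $\mathbb Ef^4\le C\delta^4m^2+n^{-3}\le C\log n/n$. Hence
$$n\,\chi^2(P_f,\tilde P_f)\le Cnb^{-6}(\mathbb Ef^4+\Delta^4)=o(1)$$
uniformly in $f$. It therefore suffices to treat the mixture of the laws $\tilde P_f^{\otimes n}$.

**Step 2: inner products of likelihoods.** Fix two draws $f,f'$, and let $\mathcal J=\{j:S_j=S_j'\}$. Then
$$P_0(L_fL_{f'})=1+\big(1+(1-\Delta)^2\big)\mathbb Eff'+\mathbb E(f^2-\Delta)(f'^2-\Delta).$$
By Lemma 8(ii), (iii) and (7), $n$ times the middle term is at most
$$\log b\sum_{j\in\mathcal J}|T_j\cap T_j'|+o(1).$$

For the last term, write $f^2-\Delta=F_1+F_2$, where
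$$F_1=\delta^2\sum_j(\phi_j^2-\varrho),\qquad F_2=\delta^2\sum_{i\ne j}\phi_i\phi_j,$$
and split $f'^2-\Delta$ in the same way. There are three kinds of terms.

- $F_1$ is a sum of $b$ independent centered block sums, so $\mathbb EF_1^2\le C\delta^4m^2/b$. By Cauchy–Schwarz and (7), $n\mathbb EF_1F_1'\le C\log n/b=o(1)$.
- In every product of atoms arising from $F_1F_2'$ or $F_2F_1'$, some $S$-set occurs exactly once. These terms contribute $O(n^{-3})$ in total.
- In $F_2F_2'$, Lemma 8(iii) applies unless the two pairs of slots coincide and lie in $\mathcal J$. There are at most $2|\mathcal J|^2$ such terms. By (7) and $m\ge b$,
$$n\mathbb EF_2F_2'\le Cn\delta^4m|\mathcal J|+o(1)\le|\mathcal J|+o(1).$$

Combining these bounds, uniformly in $f$ and $f'$,
$$\big(P_0(L_fL_{f'})\big)^n\le e^{o(1)}\prod_{j\in\mathcal J}\big(e\,b^{|T_j\cap T_j'|}\big).$$

**Step 3: averaging.** Let $f,f'$ be independent draws from the prior. The slots are independent, and each lies in $\mathcal J$ with probability $1/n$. Independently of $\mathcal J$, the overlap $|T_j\cap T'_j|$ is binomial with parameters $b^8$ and $b^{-9}$. So $\mathbb E\,b^{|T_j\cap T_j'|}\le(1+b^{-8})^{b^8}\le e$. Therefore
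$$1+\chi^2\big(\mathbb E_f\tilde P_f^{\otimes n},P_0^{\otimes n}\big)=\mathbb E_{f,f'}\big(P_0(L_fL_{f'})\big)^n\le e^{o(1)}(1+e^2/n)^m=1+o(1).$$
Since $\mathrm{TV}\le\sqrt{\chi^2}$, the theorem follows. ∎

## Appendix D. Auxiliary lemmas

We used the following classical facts.

**Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(G_s-G_t)^2\le\mathbb E(H_s-H_t)^2$ for all $s,t$, then $\mathbb E\sup G\le\mathbb E\sup H$.

**Gaussian concentration.** If $F:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, then $\Pr(F(g)>\mathbb EF(g)+Lt)\le e^{-t^2/2}$.

**Maximal inequality and Dudley's bound.** Let $\mathcal R\subset\mathbb R^n$ satisfy $\|r\|_n\le\delta$ for all $r\in\mathcal R$, and let $\mathcal N(\epsilon)$ be its covering numbers in $\|\cdot\|_n$. Then $\mathbb E\sup_r|P_n(gr)|$ is at most each of
$$\delta\sqrt{2\log(2|\mathcal R|)/n}\qquad\text{and}\qquad Cn^{-1/2}\int_0^\delta\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon .$$
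The same bounds hold with random signs in place of $g$.

**Contraction with an offset** (Meir and Zhang, 2003). For an $L$-Lipschitz function $\phi$ and any function $\Omega$,
$$\mathbb E\sup_h\Big[\sum_i\varepsilon_i\phi(h_i)+\Omega(h)\Big]\le\mathbb E\sup_h\Big[L\sum_i\varepsilon_ih_i+\Omega(h)\Big].$$

**Jackson and Markov.** On $[-1,1]$, every 1-Lipschitz function is within $C/k$ of a polynomial of degree at most $k$. Every such polynomial satisfies $\|p'\|_\infty\le k^2\|p\|_\infty$.

**Berry–Esseen.** For i.i.d. standardized $Z_i$, the distribution function of $s^{-1/2}\sum_{i\le s}Z_i$ is uniformly within $C\,\mathbb E|Z_1|^3/\sqrt s$ of the standard normal one.

## References

- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Balakrishnan, Kennedy, Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv preprint.
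- Blais, O'Donnell, Wimmer (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*.
- Bousquet, Koltchinskii, Panchenko (2002). Some local measures of complexity of convex hulls and generalization bounds. *COLT*.
- Bradic, Chernozhukov, Newey, Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv preprint.
- Chen, Liu, Ma, Zhang (2020). Efficient estimation of general treatment effects using neural networks with a diverging number of confounders. arXiv:2009.07055 (the version with this title).
- Chen, White (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Trans. Inf. Theory*.
- Chernozhukov, Chetverikov, Demirer, Duflo, Hansen, Newey, Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Dembo, Kagan, Shepp (2001). Remarks on the maximum correlation coefficient. *Bernoulli*.
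- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Du, Fan, Lv, Sun, Vossler (2021). Dimension-free average treatment effect inference with deep neural networks. arXiv:2112.01574.
- Fan, Jana, Kulkarni, Yin (2025). Factor informed double deep learning for average treatment effect estimation. arXiv:2508.17136.
- Farrell, Liang, Misra (2021). Deep neural networks for estimation and inference. *Econometrica*.
- Hahn (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*.
- Jin, Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint.
- Klusowski, Barron (2017). Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.
- Liang, Rakhlin, Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
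- Liu, Dadi, Cevher (2024). Learning with norm constrained, over-parameterized, two-layer neural networks. *JMLR*.
- Meir, Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- Nisan, Wigderson (1994). Hardness vs randomness. *JCSS*.
- Peres (2004). Noise stability of weighted majority. arXiv preprint.
- Robins, Rotnitzky, Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Robins, Tchetgen Tchetgen, Li, van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Siegel, Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*
- Zhang, Bradic (2024). Causal inference through multi-stage learning and doubly robust deep neural networks. arXiv:2407.08560.
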